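\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\proofparagraph}[1]{\par\medskip\emph{#1}}
\newcommand{\pDV}{\textsc{Distinct Vectors}}
\newcommand{\pMax}{\textsc{Max Partial VC Dimension}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\Nm}{Nm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}

\title{Sharp Approximation Thresholds\\for the Distinct Vectors Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \pDV\ problem asks whether $k$ columns of a binary matrix suffice to tell its $m$ rows apart.
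We determine how many rows can be told apart efficiently when the answer is yes.
Let $\mu = 1/(2-\log_2(2-1/e)) \approx 0.7732$ and fix $\epsilon>0$.
One can find $k$ columns with $m^{\mu-\epsilon}$ distinct rows in polynomial time if $k \ge C_\epsilon \log m$, and in quasi-polynomial time for every~$k$.
Reaching $m^{\mu+\epsilon}$ is NP-hard.
If only $m^{1-o(1)}$ rows are promised to be distinguishable by $k$ columns, the threshold between quasi-polynomial time and NP-hardness drops from $\mu$ to~$1/2$.
In particular, maximizing the number of distinct rows is NP-hard to approximate within $m^{1/2-\epsilon}$.
Under either the Satisfiability Hypothesis or the Parameterized Inapproximability Hypothesis, no polynomial-time algorithm even achieves ratio $m^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

We write $[n]=\{1,\dots,n\}$.
Let $A$ be a matrix with row set $[m]$ and column set $[n]$.
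For $B\subseteq[m]$ and $K\subseteq[n]$, let $A[B,K]$ be the corresponding submatrix and let $d(B,K)$ be its number of distinct rows.
Put $d(K)=d([m],K)$, and let $\opt(A,x)$ be the largest value of $d(K)$ over all $K$ with $|K|\le x$.
Our subject is the following problem.

\begin{quote}
\pDV\\
\emph{Instance:} A matrix $A\in\{0,1\}^{m\times n}$ and an integer $k$.\\
\emph{Question:} Does some set $K$ of at most $k$ columns, called a \emph{solution}, satisfy $d(K)=m$?
\end{quote}

The problem is also known as \textsc{Test Cover}.
It describes the search for a small key of a table, or for a small set of features that identifies every data point~\cite{CGK,FBNS}.
Pilipczuk and Sorge~\cite{PS} showed that, under the Exponential Time Hypothesis, its fixed-parameter algorithms need time double-exponential in~$k$.
Refutations of that hypothesis have since been reported, but the lower bound also follows from $\mathrm{FPT}\ne\mathrm{W}[1]$; see Molter~\cite{Mol}.

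An efficient algorithm must therefore select more columns or distinguish fewer rows.
The first option is well understood: a factor $\Theta(\log m)$ more columns is sufficient and, under standard assumptions, necessary~\cite{BDK}.
Much less is known about the second, which is the only option when the number of features is prescribed.
Maximizing $d(K)$ goes back to Charikar et al.~\cite{CGK}.
Bazgan, Foucaud, and Sikora~\cite{BFS} studied it under the name \pMax.
They obtained approximation ratio $\min\{2^k,m\}/(k+1)$ and excluded a polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
On yes-instances of \pDV, greedy maximization of entropy yields $m^{1-1/e}\approx m^{0.632}$ distinct rows, by~\cite{NWF}.
We know of no better algorithm, and of no earlier NP-hardness result with a factor polynomial in~$m$.

We determine the right exponent, for every constant-factor enlargement of the budget.
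Throughout, $\beta\ge1$ and $\epsilon>0$ are fixed rationals, $\epsilon$ is sufficiently small, and $\log$ has base two.
Define
\[
 \theta(\tau)=\log(2-e^{-\tau})\quad(\tau\ge0),\qquad \mu(\beta)=\frac1{2-\theta(\beta)} .
\]
Thus $\mu(1)=0.7732\ldots$

\begin{theorem}\label{t:alg}
There are a constant $C$ and a polynomial-time algorithm that, given a yes-instance $(A,k)$ of \pDV\ with $k\ge C\log m$, finds a set $K$ of at most $\beta k$ columns with $d(K)\ge m^{\mu(\beta)-\epsilon}$.
This also holds for matrices over arbitrary alphabets.
\end{theorem}

\begin{theorem}\label{t:hard}
It is NP-hard to distinguish $\opt(A,k)=m$ from $\opt(A,\beta k)\le m^{\mu(\beta)+\epsilon}$, even if $k\ge m^{\gamma}$ for a suitable constant $\gamma>0$.
\end{theorem}

If $k<C\log m$, exhaustive search finds a solution in quasi-polynomial time.
Hence, with no restriction on $k$, every exponent below $\mu(\beta)$ can be reached in quasi-polynomial time, and every exponent above it is NP-hard.
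A slightly weaker promise leads to a different threshold, which no longer depends on~$\beta$.

\begin{theorem}\label{t:half}
\emph{(i)} There are $\delta>0$ and a quasi-polynomial-time algorithm that, given $(A,k)$ with $\opt(A,k)\ge m^{1-\delta}$, finds a set $K$ of at most $k$ columns with $d(K)\ge m^{1/2-\epsilon}$.
For each fixed $\gamma>0$, it takes polynomial time on instances with $k\ge m^\gamma$.

\emph{(ii)} It is NP-hard to distinguish $\opt(A,k)\ge m^{1-\epsilon}$ from $\opt(A,\beta k)\le m^{1/2+\epsilon}$, even if $k\ge m^{\gamma}$ for a suitable constant $\gamma>0$.
\end{theorem}

Part (ii) shows that \pMax\ is NP-hard to approximate within $m^{1/2-\epsilon}$.
Part (i) gives ratio $m^{1-\Omega(1)}$ in quasi-polynomial time.
Our last result shows that polynomial time does not suffice for this, so that the trivial ratio $m$ has the optimal exponent.
It uses the range $k=\Theta(\log m)$ of~\cite{PS}.

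\begin{theorem}\label{t:log}
If Conjecture~\ref{c:SH} or Conjecture~\ref{c:PIH} holds, then no polynomial-time algorithm distinguishes $\opt(A,k)=2^k\ge m^{1-\epsilon}$ from $\opt(A,k)\le m^{\epsilon}$.
\end{theorem}

In the problem $\mathrm{CSP}_\sigma$ we are given a list of $\nu$ constraints, each on two variables with domain $\Sigma$.
We must distinguish satisfiable instances from those in which every assignment satisfies at most $\sigma\nu$ constraints.

\begin{conjecture}[Satisfiability Hypothesis~\cite{SH}]\label{c:SH}
There is no $c>0$ for which satisfiability of CNF formulas of length $r$ can be decided in time $2^{O(r^{1-c})}$.
\end{conjecture}

\begin{conjecture}[Parameterized Inapproximability Hypothesis~\cite{LRSZ}, algorithmic form]\label{c:PIH}
For some $\sigma<1$, there is no computable $f$ such that $\mathrm{CSP}_\sigma$ can be solved in time $f(\nu)|\Sigma|^{O(1)}$.
\end{conjecture}

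The reported subexponential algorithms for \textsc{3SAT} do not contradict Conjecture~\ref{c:SH}; see~\cite{Mol}.
Only Theorem~\ref{t:log} uses these conjectures.

The closest earlier result is combinatorial.
Alon, Moshkovitz, and Solomon~\cite{AMS} determined how many of $m=n^r$ distinct binary vectors of length $n$ can always be kept distinct on $\alpha n$ coordinates.
As $r$ grows, their exponent of $m$ tends to $1/(2-\log(1+\alpha))$.
Our threshold is this value at $\alpha=1-e^{-\beta}$, the coverage threshold of Feige~\cite{Fei}.
So an efficient algorithm does exactly as well, in the worst case, as one that is shown a solution and may keep a $1-e^{-\beta}$ fraction of it.
This does not follow by composing the two results, because the solution is hidden among other columns and $d$ is not submodular.
Our reduction does take the shape of their extremal example, a union of subcubes.
Our algorithm shares their case distinction on whether few columns already give many rows.

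Sections~\ref{s:alg} to~\ref{s:log} prove the four theorems in order.
All algorithms and reductions are deterministic.
All hard instances are binary and have pairwise distinct rows.
For the latter we append an $m\times m$ identity matrix; selecting one of its columns raises $d$ by at most one.
The symbol $\circ$ denotes concatenation.
Hidden constants may depend on all parameters that have been fixed.

\section{Proof of Theorem \ref{t:alg}}\label{s:alg}

A set $K$ of columns partitions the rows into $d(K)$ \emph{blocks}, the classes of rows that agree on~$K$.
For $a\in[0,1]$ let
\[
 \Phi_a(K)=\sum_{B\text{ block of }K}|B|^a .
\]
Then $\Phi_0=d$ and $m^a\le\Phi_a\le m$.
The algorithm has two phases.
The first uses a small part of the budget.
It either finds about $M$ distinct rows or places many rows in blocks of size at most~$M$.
The second maximizes $\Phi_a$ greedily while lowering $a$ from about $\theta(\beta)$ to~$0$, and obtains about $(m/M)\cdot M^{\theta(\beta)}$ distinct rows.
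The two outcomes balance at $M=m^{\mu(\beta)}$.
(Greedy algorithms with an objective that changes over time also appear in~\cite{HFWK}.)

\proofparagraph{Entropy.}
For a nonempty row set $B$ and a column set $J$, let $H_B(J)$ be the Shannon entropy of a uniformly random row of $A[B,J]$.
We have $d(B,J)\ge2^{H_B(J)}$, and $H_B$ is monotone and submodular.
\emph{Entropy greedy on $B$} starts with $J=\emptyset$ and repeatedly adds the column that increases $H_B$ most.
By~\cite{NWF}, after $\ell$ steps,
\begin{equation}\label{e:greedy}
 H_B(J)\ge(1-e^{-\ell/|S|})\,H_B(S)\quad\text{for every nonempty column set }S .
\end{equation}

For a probability vector $p$ with positive entries and for $s\in(0,1]$, let $H(p)$ be the entropy of $p$ and let $g_s(p)=\sum_ip_i^{1-s}-1\ge0$.
We write $g_s(B,c)$ when $p$ lists the relative frequencies of the symbols that occur in column $c$ within $B$.
Directly from the definitions,
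\begin{equation}\label{e:step}
 \Phi_{1-s}(K\cup\{c\})=\sum_{B\text{ block of }K}|B|^{1-s}\bigl(1+g_s(B,c)\bigr).
\end{equation}
The next lemma says that a fair coin has the smallest gain $g_s$ per bit of entropy, and that nearly constant columns have a much larger one.

\begin{lemma}\label{l:ineq}
For each $s\in(0,1]$ there is $\kappa_s>0$ such that every $p$ satisfies
\[
 \text{\emph{(a)} }\ g_s(p)\ge(2^s-1)H(p)\qquad\text{and}\qquad\text{\emph{(b)} }\ H(p)\le\kappa_s\,g_s(p)^{1+s}.
\]
\end{lemma}

\begin{proof}
Let $p_1$ be the largest entry. We may assume $p_1<1$.

(a) Put $x_i=\log(1/p_i)$.
The function $\varphi(x)=(2^{sx}-1)/x$ has a power series with positive coefficients, so it is convex and increasing for $x\ge0$.
Its tangent at $1$ gives
\[
 g_s(p)=\sum_ip_ix_i\varphi(x_i)\ge(2^s-1)H(p)+\varphi'(1)\sum_ip_ix_i(x_i-1).
\]
It remains to show that the last sum is nonnegative.
This is clear if $p_1\le1/2$.
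Otherwise let $y=1-p_1<1/2$.
Since $x_i\ge\log(1/y)>1$ for $i\ge2$, the sum is at least
\[
 y\log\frac1y\cdot\log\frac1{2y}\;-\;p_1\log\frac1{p_1}\cdot\log(2p_1).
\]
We have $1/(2y)\ge2p_1$ because $4yp_1\le1$.
We have $y\log(1/y)\ge p_1\log(1/p_1)$ because $\log(1/x)/(1-x)$ decreases on $(0,1)$.
So the difference is nonnegative.

(b) Using $p_1\log(1/p_1)\le(1-p_1)\log e$, we get for some $\kappa$ depending only on $s$ that
\[
 H(p)\le\sum_{i\ge2}p_i\log\frac e{p_i}\le\kappa\sum_{i\ge2}p_i^{1-s^2}\le\kappa\Bigl(\sum_{i\ge2}p_i^{1-s}\Bigr)^{1+s}.
\]
Since $p_i\le1/2$ for $i\ge2$, we also have $g_s(p)=\sum_i(p_i^{1-s}-p_i)\ge(1-2^{-s})\sum_{i\ge2}p_i^{1-s}$.
\end{proof}

Entropies of submatrices can be compared exactly in polynomial time, by comparing products of integer powers.
The choices based on $\Phi_a$ below leave enough slack that inverse-polynomial precision suffices.

\proofparagraph{First phase.}
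We state this phase in a form that also serves for Theorem~\ref{t:half}.

\begin{lemma}\label{l:cut}
For each rational $s\in(0,1)$ there is an integer $b\ge1$ with the following property.
Let $(A,k)$ be a yes-instance with $m\ge2$, and let $M$ and $\ell$ be positive integers with $k\ge\ell\ge b\,(k/\ell)^b\log m$.
In time $\poly(|A|,k)$ one can find a set $K$ of at most $\ell$ columns such that
\begin{enumerate}
\item[\emph{(i)}] $d(K)\ge Mm^{-s}$, or
\item[\emph{(ii)}] at least $m^{1-s}/2$ rows lie in blocks of $K$ of size at most $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K^*$ be a solution and let $L=k/\ell$.
Call a row set $B$ \emph{easy} if $\ell$ steps of entropy greedy on $B$ produce a set $J$ with $d(B,J)\ge|B|m^{-s}$.
We claim that
\begin{equation}\label{e:noteasy}
 \sum_{c\in K^*}g_s(B,c)\ge4L\log m\quad\text{whenever $B$ is not easy.}
\end{equation}
Suppose that the sum is smaller.
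Put $\zeta=(s/(8\kappa_sL))^{1/s}$ and $S=\{c\in K^*:g_s(B,c)>\zeta\}$.
By Lemma~\ref{l:ineq}(b),
\[
 \sum_{c\in K^*\setminus S}H_B(\{c\})\le\kappa_s\zeta^s\cdot4L\log m=\tfrac s2\log m .
\]
As $H_B(K^*)=\log|B|$, subadditivity gives $H_B(S)\ge\log|B|-\frac s2\log m$.
Moreover, $|S|\le4L\log m/\zeta=O(L^{1+1/s}\log m)$.
If $b$ is large enough, then $\ell\ge|S|\ln(2/s)$.
By~\eqref{e:greedy}, or trivially if $S=\emptyset$, we get $H_B(J)\ge H_B(S)-\frac s2\log m\ge\log|B|-s\log m$.
Thus $B$ is easy, which proves~\eqref{e:noteasy}.

The algorithm starts with $K=\emptyset$ and repeats the following.
If (ii) holds, it returns~$K$.
If some block of size more than $M$ is easy, it returns the corresponding set $J$, which satisfies~(i).
Otherwise it adds a column that increases $\Phi=\Phi_{1-s}(K)$ by at least half of the maximum possible.

Consider the last case.
The blocks of size at most $M$ contribute less than $m^{1-s}/2\le\Phi/2$ to $\Phi$, and all other blocks satisfy~\eqref{e:noteasy}.
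By~\eqref{e:step}, some column of $K^*$ increases $\Phi$ by at least $\frac1k\cdot\frac\Phi2\cdot4L\log m=2\Phi\log m/\ell$.
Since $\ell\ge\log m$, the chosen column multiplies $\Phi$ by at least $1+(\log m)/\ell\ge m^{1/\ell}$.
As $1<\Phi\le m$ throughout, fewer than $\ell$ columns are added.
\end{proof}

\proofparagraph{Second phase.}
The function $\theta$ is increasing and concave, takes values in $[0,1)$, and satisfies
\begin{equation}\label{e:ode}
 \theta(0)=0,\qquad\theta'(\tau)=\bigl(2^{1-\theta(\tau)}-1\bigr)/\ln2 .
\end{equation}

\begin{lemma}\label{l:cool}
Let $(A,k)$ be a yes-instance and let $\Delta=1/(k+\log m)$.
Given a column set $K$ and an integer $j\ge1$, one can find in time $\poly(|A|,k,j)$ a set $J$ of at most $j$ columns with $d(K\cup J)\ge\frac12\Phi_{\theta(j\Delta)}(K)$.
\end{lemma}

\begin{proof}
Let $K^*$ be a solution, let $K'$ be any column set, and let $a=\theta(\tau)$ with $\tau\ge0$.
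Every block $B$ of $K'$ satisfies $\sum_{c\in K^*}H_B(\{c\})\ge\log|B|$.
Average~\eqref{e:step} over $c\in K^*$ and apply Lemma~\ref{l:ineq}(a) with $s=1-a$.
This shows that some column $c$ satisfies
\[
 \Phi_a(K'\cup\{c\})\ge\sum_B|B|^a(1+y_B),\qquad\text{where }y_B=(2^{1-a}-1)\frac{\log|B|}k\le\frac{\log m}k .
\]
By~\eqref{e:ode},
\[
 \ln(1+y_B)\ge\frac{y_B}{1+y_B}\ge\Delta(2^{1-a}-1)\log|B|=\Delta\,\theta'(\tau)\ln|B| .
\]
Concavity gives $\theta(\tau)+\Delta\theta'(\tau)\ge\theta(\tau+\Delta)$. Therefore
\begin{equation}\label{e:cool}
 \max_c\Phi_{\theta(\tau)}(K'\cup\{c\})\ge\Phi_{\theta(\tau+\Delta)}(K').
\end{equation}
Start from $K$.
For $i=j-1,\dots,0$, add a column that maximizes $\Phi_{\theta(i\Delta)}$ up to a factor $1-1/(2j)$.
By~\eqref{e:cool}, the final value of $\Phi_0=d$ is at least $(1-\frac1{2j})^j\,\Phi_{\theta(j\Delta)}(K)\ge\frac12\Phi_{\theta(j\Delta)}(K)$.
\end{proof}

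\proofparagraph{Combining the phases.}
Repeatedly adding a column that splits a block distinguishes all rows with at most $\min\{n,m-1\}$ columns.
So we may assume $\beta k<\min\{n,m-1\}$.
In particular, $m$ is large if $C$ is.

Put $\mu=\mu(\beta)$, $s=\epsilon/3$, and $a=\theta(\beta)-s\in(0,1)$.
Choose a rational $\eta\in(0,1/2)$ with $\theta(\beta-2\eta)\ge a$.
Let $\ell=\lfloor\eta k\rfloor$ and $j=\lfloor(\beta-\eta)k\rfloor$, and let $M$ be an integer between $m^\mu$ and $2m^\mu$.
If $C$ is large enough, then Lemma~\ref{l:cut} applies and $j\Delta\ge\beta-2\eta$.
In its outcome (i) we are done.
In outcome (ii), apply Lemma~\ref{l:cool}.
Each row in a block of size at most $M$ contributes at least $M^{a-1}$ to $\Phi_a(K)$.
Using $1+\mu(\theta(\beta)-1)=\mu$, we obtain
\[
 d(K\cup J)\ge\tfrac12\Phi_a(K)\ge\tfrac14m^{1-s}M^{a-1}\ge\tfrac18m^{\mu-2s}\ge m^{\mu-\epsilon}.
\]
At most $\ell+j\le\beta k$ columns were selected. This proves Theorem~\ref{t:alg}.

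\section{Proof of Theorem \ref{t:hard}}\label{s:hard}

We reduce from \textsc{Label Cover}.
First we build gadgets with $Q=2$ rows each.
In the yes case one set of columns separates the rows of every gadget.
In the no case the average gadget keeps at most $Z\approx2-e^{-\beta}$ distinct rows.
The matrix $A$ consists of about $(Q/Z)^t$ products of $t$ gadgets each, where $t$ is logarithmic.
Thus $m\approx(Q^2/Z)^t$, and we show that only about $Q^t$ rows stay distinct in the no case.
We treat general $Q$ and $Z$, since Section~\ref{s:half} needs them.

\proofparagraph{Choosing the products.}
As in Zuckerman's work on \textsc{Clique}~\cite{Zuc}, we use an extractor to choose the products.
A constant-factor loss in the number of random bits would change our exponent, so we need the following nearly lossless object.
A \emph{$z$-box} is a set $S_1\times\dots\times S_t\subseteq[u]^t$ with $|S_i|\le zu$ for all~$i$.
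A list $\T$ of $N$ tuples from $[u]^t$ is \emph{$(z,\eta)$-evasive} if
\[
 u\le2^{\eta t},\qquad2^{-\eta t}z^{-t}\le N\le z^{-t},
\]
and every $z$-box contains at most $2^{\eta t}$ entries of $\T$, counted with multiplicity.

\begin{lemma}\label{l:evasive}
Fix rationals $z\in(0,1)$ and $\eta>0$.
For all large $u$, a $(z,\eta)$-evasive list with $t=O(\log u)$ can be computed in time $\poly(u)$.
\end{lemma}

\begin{proof}
Let $t=\lceil2\log u/\eta\rceil$ and draw $N=\lfloor z^{-t}\rfloor$ independent uniform tuples.
A given $z$-box contains $ut$ or more of them with probability at most $\binom N{ut}(z^t)^{ut}\le1/(ut)!<2^{-ut}$.
There are at most $2^{ut}$ boxes, and $ut\le2^{\eta t}$.
So an evasive list exists, and exhaustive search finds one in time $2^{\poly(u)}$.

We now reduce the task for $u$, in time $\poly(u)$, to the task for some $u'$ with $\log u\le u'\le\poly(\log u)$ and for other constants $z',\eta'$.
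Applying this reduction twice and then searching exhaustively proves the lemma.

Let $\eta'=\eta/6$ and choose a rational $z'$ with $z<z'<\min\{1,2^{\eta'}z\}$.
Put $\xi=(z'-z)/2$, $r=\lceil\log^2u\rceil$, and $a=\lceil\log(u/\xi)\rceil$.
By~\cite[Theorem~1.5]{GUV}, there is a polynomial-time computable map $\{0,1\}^r\times\{0,1\}^{O(\log r)}\to\{0,1\}^a$ with the following property.
If the first argument has min-entropy at least $2a$ and the second is uniform and independent of it, then the output is within statistical distance $\xi$ of uniform.
For $y\in\{0,1\}^r$, let $\Gamma(y)\in[u]^{u'}$ list the outputs for all second arguments, reduced modulo~$u$.
Repeating the list if necessary, we have $\log u\le u'\le\poly(\log u)$.
If $|S|\le zu$, then the preimage of $S$ in $\{0,1\}^a$ has density at most $z+\xi$.
Hence fewer than $2^{2a}\le u^3$ strings $y$ have more than $z'u'$ entries of $\Gamma(y)$ in~$S$, as otherwise the uniform distribution on them would violate the property.

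Let $\T'$ be a $(z',\eta')$-evasive list of $N'$ tuples from $[u']^{t'}$, where $t'=O(\log u')$.
Take the complete $N'$-ary tree of depth $b=\lceil\log u/(\eta't')\rceil$, and let $t=bt'=O(\log u)$.
The tree has $\poly(u)$ nodes, so we can name them by distinct strings in $\{0,1\}^r$.
The edges from a node $y$ to its children correspond to the entries $\rho$ of $\T'$.
Label the edge for $\rho$ with $(\Gamma(y)_{\rho_1},\dots,\Gamma(y)_{\rho_{t'}})$.
Let $\T$ list the concatenated labels of the root-to-leaf paths.
Then $u\le2^{\eta't}$, and $N=(N')^b$ lies between $2^{-2\eta't}z^{-t}$ and $z^{-t}$.

Fix a $z$-box $S_1\times\dots\times S_t$.
Call an inner node $y$ \emph{bad} if $\Gamma(y)$ has more than $z'u'$ entries in some~$S_i$.
There are at most $tu^3$ bad nodes.
At any other inner node, evasiveness of $\T'$ shows that at most $2^{\eta't'}$ outgoing edges have a label in the corresponding $t'$ factors of the box.
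We count the paths in the box by the edge on which they leave their last bad node, if they have one.
Their number is at most $(1+tu^3N')\,2^{\eta't}\le u^52^{\eta't}\le2^{\eta t}$.
\end{proof}

\proofparagraph{Tests.}
An instance $\Psi$ of \textsc{Label Cover} consists of a bipartite graph with sides $V$ and $W$, alphabets $\Sigma_V$ and $\Sigma_W$, and a map $\pi_{vw}\colon\Sigma_V\to\Sigma_W$ for each edge~$vw$.
Its \emph{value} is the largest fraction of edges with $\pi_{vw}(\phi(v))=\phi(w)$, over all labelings~$\phi$.
For each $\sigma>0$, it is NP-hard to distinguish value $1$ from value at most $\sigma$, on biregular graphs whose degrees and alphabets depend only on~$\sigma$~\cite{ALM,Raz,Fei}.
We assume that $\Psi$ is large.

Fix integers $p\ge2$ and $D\ge1$, and let $X=V^D$.
For Theorem~\ref{t:hard}, $D=1$ suffices.
A \emph{probe} at $w\in W$ is a pair $(x,j)\in X\times[D]$ such that the $j$-th coordinate $x(j)$ is adjacent to~$w$.
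Its \emph{projection} maps $\lambda\in\Sigma_V^D$ to $\pi_{x(j)w}(\lambda(j))$.
A \emph{test} consists of a vertex $w\in W$, probes $(x_1,j_1),\dots,(x_p,j_p)$ at $w$, and a function $h\colon\Sigma_W\to[p]$.
We write $\pi_1,\dots,\pi_p$ for the projections of its probes.
Let $U$ be the set of all tests and let $u=|U|$, so that $|X|\le u\le\poly(|X|)$.
In a uniformly random test, $h$ is independent of everything else, the probes are independent given $w$, and each $x_i$ is uniform on~$X$.

The gadgets will have column set $\C=[p]\times X\times\Sigma_V^D$ and budget $k_0=p|X|$.
For $K\subseteq\C$ and a test, put
\[
 K_i(x)=\{\lambda:(i,x,\lambda)\in K\},\qquad P_i=\pi_i(K_i(x_i))\subseteq\Sigma_W .
\]
Suppose that a labeling $\phi$ satisfies all edges.
Its \emph{canonical set} consists of the $k_0$ columns $(i,x,\phi(x))$, where $\phi$ is applied coordinatewise.
For this set, every test has $P_1=\dots=P_p=\{\phi(w)\}$.
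For general $K$, we say that a test \emph{clashes} if $P_1,\dots,P_p$ are not pairwise disjoint.
This does not depend on~$h$.

\begin{lemma}\label{l:clash}
If $\Psi$ has value at most $\sigma$ and $|K|\le\beta'k_0$, then a random test clashes with probability at most $(\beta'p+p^2)\sigma^{1/3}$.
\end{lemma}

\begin{proof}
Let $T=\sigma^{-1/3}$.
Since $\E\sum_i|K_i(x_i)|=|K|/|X|\le\beta'p$, the probability that some $|K_i(x_i)|$ exceeds $T$ is at most $\beta'p/T$.
Fix $i\ne i'$ and label $\Psi$ at random as follows.
A vertex $v\in V$ draws a pair $(x,j)$ with $x(j)=v$, then draws $\lambda\in K_i(x)$, and takes the label $\lambda(j)$.
A vertex $w\in W$ draws a probe $(x',j')$ at $w$, then draws $\lambda'\in K_{i'}(x')$, and takes the projection of~$\lambda'$.
All draws are uniform, and an empty set yields an arbitrary label.
For a random edge $vw$, the pairs $(x,j)$ and $(x',j')$ are independent uniform probes at~$w$.
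Therefore
\[
 T^{-2}\Pr\bigl[P_i\cap P_{i'}\ne\emptyset,\ |K_i(x_i)|\le T,\ |K_{i'}(x_{i'})|\le T\bigr]\le\sigma .
\]
A union bound over $i$ and $i'$ finishes the proof.
\end{proof}

A \emph{gadget} for a test $\omega\in U$ is a binary matrix $G_\omega$ with a constant number $Q$ of rows and with column set $\C$.
It must be zero outside the columns $(i,x_i,\lambda)$, where $i\in[p]$ and $\lambda\in\Sigma_V^D$.
Let $d_\omega(K)$ be the number of distinct rows of $G_\omega$ restricted to~$K$.

\begin{lemma}\label{l:product}
Fix $p,D,\sigma,Q$ and constants $\beta'>\beta$, $1\le Y\le Q$, and $1\le Z<Q$.
Suppose that gadgets with the following properties can be computed in polynomial time.
\begin{enumerate}
\item[\emph{(Y)}] If $\Psi$ has value $1$, then a canonical set $K$ has $d_\omega(K)\ge Y$ for all $\omega\in U$.
\item[\emph{(N)}] If $\Psi$ has value at most $\sigma$, then $\E_\omega d_\omega(K)\le Z$ whenever $|K|\le\beta'k_0$.
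\end{enumerate}
Then for every $\epsilon'>0$ there is $\gamma>0$ such that, on instances with $k\ge m^\gamma$, it is NP-hard to distinguish
\[
 \opt(A,k)\ge m^{\log Y/\log Q}\qquad\text{from}\qquad\opt(A,\beta k)\le m^{\epsilon'+\log Q/\log(Q^2/Z)} .
\]
\end{lemma}

\begin{proof}
\emph{Construction.}
Choose a small rational $\eta>0$ and a rational $z$ with $Z/Q<z<\min\{1,2^\eta Z/Q\}$.
Identify $U$ with $\mathbb Z_u$ and use Lemma~\ref{l:evasive} to compute a $(z,\eta)$-evasive list $\T$ of $N$ tuples from $U^t$.

We first arrange that the gadgets within a tuple use disjoint columns.
Two tests \emph{overlap} if they have the same $x_i$ for some $i\in[p]$.
At most $u^2p/|X|$ ordered pairs of tests overlap.
For $(a,b)\in\mathbb Z_u^2$, the \emph{shift} of a tuple $\rho$ by $(a,b)$ has entries $\rho_i+a+ib$ for $i\in[t]$.
For $i\ne j$, at most $t$ pairs $(a,b)$ give prescribed values to entries $i$ and~$j$.
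Thus at most $t^3u^2p/|X|$ pairs $(a,b)$ produce an overlap within the shifted tuple.
This is less than $u^2$, since $t=O(\log|X|)$.
For each entry $\rho$ of $\T$ we can therefore find a shift $\hat\rho$ without overlaps.

For each entry $\rho$ of $\T$ and each $(r_1,\dots,r_t)\in[Q]^t$, create the row
\[
 \bin(\rho)\circ\sum_{i=1}^tG_{\hat\rho_i}[r_i,\C].
\]
Here $\bin(\rho)$ encodes the position of $\rho$ in $\T$ in $\lceil\log N\rceil$ \emph{address columns}, which play the role of the consistency columns in~\cite{PS}.
The sum is binary because its terms have disjoint supports.
Append an identity matrix to obtain $A$, and set $k=k_0+\lceil\log N\rceil$.
We have
\[
 m=NQ^t\ge2^{-2\eta t}(Q^2/Z)^t .
\]
Also $m\le\poly(|X|)$ and $k\ge|X|$.
So the construction takes polynomial time, and $k\ge m^\gamma$ for a constant $\gamma>0$.

\proofparagraph{Correctness.}
Suppose that $\Psi$ has value $1$.
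Select a canonical set and all address columns.
Since the gadgets of a tuple use disjoint columns, this gives at least $NY^t\ge m^{\log Y/\log Q}$ distinct rows.

Now suppose that $\Psi$ has value at most $\sigma$, and let $|K|\le\beta k$.
As $\Psi$ is large, $\beta k\le\beta'k_0$.
By (N), the function $f(\omega)=d_\omega(K\cap\C)/Q$ has values in $[0,1]$ and mean at most $Z/Q$.
We have
\[
 d(K)\le\beta k+Q^t\sum_{\rho\in\T}\prod_{i=1}^tf(\hat\rho_i)\le\beta k+Q^t\sum_{(a,b)\in\mathbb Z_u^2}\ \sum_{\rho\in\T}\prod_{i=1}^tf(\rho_i+a+ib).
\]
For fixed $(a,b)$, the inner sum has the form $\sum_\rho\prod_if_i(\rho_i)$, where each $f_i$ lies in the polytope
\[
 \Bigl\{f'\in[0,1]^U:\sum_\omega f'(\omega)\le\lfloor zu\rfloor\Bigr\}.
\]
The sum is linear in each $f_i$, so it is maximized when all $f_i$ are vertices of this polytope.
These vertices are indicator functions of sets of size at most~$zu$.
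By evasiveness, the inner sum is at most $2^{\eta t}$.
Since $u\le2^{\eta t}$ and $k=O(u)$, we get $d(K)\le2^{4\eta t}Q^t$.
Hence
\[
 \frac{\log d(K)}{\log m}\le\frac{\log Q+4\eta}{\log(Q^2/Z)-2\eta},
\]
which gives the claim when $\eta$ is small enough.
\end{proof}

\proofparagraph{The gadget.}
We use Feige's partition system~\cite{Fei}.
Let $Q=2$.
The first row of $G_\omega$ is zero.
The second has a $1$ in column $(i,x_i,\lambda)$ exactly if $h(\pi_i(\lambda))=i$.
A canonical set contains such a column, namely for $i=h(\phi(w))$.
So (Y) holds with $Y=2$.

For (N), fix $w$ and probes that do not clash.
The second row vanishes on $K$ exactly if $i\notin h(P_i)$ for all~$i$.
Over the choice of $h$, this has probability $(1-1/p)^{\sum_i|P_i|}$.
We have $\E\sum_i|P_i|\le\beta'p$, so Jensen's inequality and Lemma~\ref{l:clash} give
\[
 \E_\omega d_\omega(K)\le2-(1-1/p)^{\beta'p}+(\beta'p+p^2)\sigma^{1/3}.
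\]
Choose $\beta'$ close to $\beta$, then $p$ large, and then $\sigma$ small.
This gives (N) with $Z$ arbitrarily close to $2-e^{-\beta}$.
Now $\log Y/\log Q=1$, and $\log Q/\log(Q^2/Z)=1/(2-\log Z)$ is arbitrarily close to $\mu(\beta)$.
Theorem~\ref{t:hard} follows from Lemma~\ref{l:product}.

\section{Proof of Theorem \ref{t:half}}\label{s:half}

For part (i), we find almost $m$ rows that are distinguished by somewhat more than $k$ columns, and then apply Lemma~\ref{l:cut}.
For part (ii), we use Lemma~\ref{l:product} with a different gadget.

\proofparagraph{Algorithm.}
Let $s=\epsilon/2$ and let $b$ be the constant of Lemma~\ref{l:cut}.
Put $\eta=1/(4b+2)$, and choose $\delta>0$ with $\delta+\delta/\eta\le\epsilon/2$.
We may assume $k<\min\{n,m\}$.
If $m$ is below a suitable constant or $k\le(\log m)^{1/\eta}$, we search exhaustively.
So assume that $m$ is large and $\log m<k^\eta$.
Let $q=\lceil(2k)^{1+\eta}\rceil$ and $k'=\lceil q\log m\rceil$.

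We run the following recursive procedure, starting with $B=[m]$.
Run entropy greedy on $B$ as long as some column increases $H_B$ by more than $1/q$.
This yields a set $J$ of at most $k'$ columns.
Record the pair $(B,J)$.
For each column $c$ and each block of $A[B,J]$, fix a most frequent symbol of $c$ in that block.
Let $B_c$ consist of the rows of $B$ whose entry in $c$ differs from the symbol fixed for their block.
Recurse on every nonempty~$B_c$.

The symbol of a row in $B_c$ has relative frequency at most $1/2$ in its block.
Hence
\[
 |B_c|/|B|\le H_B(J\cup\{c\})-H_B(J)\le1/q .
\]
The recursion thus has depth at most $\log m/\log(2k)$ and at most $n$ branches per call.
Together with the exhaustive search above, this gives the claimed running times.

Take a recorded pair maximizing $m'=d(B,J)$, and keep one row from each block of $A[B,J]$.
The resulting matrix, with budget $k'$, is a yes-instance with $m'$ rows.
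Apply Lemma~\ref{l:cut} to it with $\ell=k$ and $M=\lceil\sqrt{m'}\,\rceil$, and return the columns found.
The lemma applies because $k'/k=O(k^{2\eta})$, so that $b(k'/k)^b\log m'=O(\sqrt k)$, and because $m'$ is large, as we show next.
In either outcome we obtain at least $\frac14(m')^{1/2-s}$ distinct rows.

\proofparagraph{Correctness of the algorithm.}
Let $R$ be a set of at least $m^{1-\delta}$ rows that are pairwise distinct on a set $K^*$ of at most $k$ columns.
Consider a call with $d(B,J)<|B\cap R|/2$.
Two rows of the same block that lie outside $\bigcup_{c\in K^*}B_c$ agree on~$K^*$.
So at most $d(B,J)$ rows of $B\cap R$ lie outside this union.
Consequently, some $c\in K^*$ has $|B_c\cap R|\ge|B\cap R|/(2k)$.

Follow such columns from the first call until, at some depth $i$, we have $d(B,J)\ge|B\cap R|/2$.
At that call,
\[
 m^{1-\delta}(2k)^{-i}\le|B\cap R|\le|B|\le m(2k)^{-(1+\eta)i}.
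\]
It follows that $(2k)^i\le m^{\delta/\eta}$, and so $m'\ge\frac12m^{1-\delta-\delta/\eta}\ge\frac12m^{1-\epsilon/2}$.
The returned columns therefore give at least $\frac18m^{1/2-3\epsilon/4}\ge m^{1/2-\epsilon}$ distinct rows.
This proves~(i).

\proofparagraph{The gadget.}
We use the notation of Section~\ref{s:hard}, with $Q=p2^p$, $D=Q^2$, and $\beta'=\beta+1$.
The rows of $G_\omega$ are the pairs $(a,T)$ with $a\in[p]$ and $T\subseteq[p]$.
Row $(a,T)$ has a $1$ in column $(i,x_i,\lambda)$ exactly if $i\in T$ and $h(\pi_i(\lambda))=a$.
The large value of $D$ prevents a column set from concentrating on a few tests.
Hiding a question among random ones in this way is an idea from~\cite{FK,Mos}.

\proofparagraph{Correctness of the gadget.}
On a canonical set, the $2^p$ rows with $a=h(\phi(w))$ are pairwise distinct.
So (Y) holds with $Y=2^p$.

For (N), let $|K|\le\beta'k_0$ and observe that
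\[
 d_\omega(K)\le\sum_{a\in[p]}\prod_{i\in[p]}\bigl(1+\mathbf 1[a\in h(P_i)]\bigr).
\]
Put $f_i(x)=\min\{1,|K_i(x)|/p\}$ and let $\bar f_i$ be its mean on $X$, so that $\sum_i\bar f_i\le\beta'$.
Fix $a$, $w$, and probes that do not clash.
Over the choice of $h$, the events $a\in h(P_i)$ are independent and have probabilities at most $f_i(x_i)$.
By Lemma~\ref{l:clash}, we can choose $\sigma$ so that a clash has probability at most $1/Q$.
With $F_i(w)=\E[f_i(x_i)\mid w]$, independence of the probes given $w$ yields
\begin{equation}\label{e:gadget}
 \E_\omega d_\omega(K)\le1+p\,\E_w\prod_{i\in[p]}(1+F_i(w)).
\end{equation}

Fix $i$ and let $\psi_j(v)=\E[f_i(x)\mid x(j)=v]-\bar f_i$, where $x\in X$ is uniform.
The functions $x\mapsto\psi_j(x(j))$ are the orthogonal projections of $f_i$ onto mutually orthogonal subspaces, namely the mean-zero functions of single coordinates.
Hence $\sum_j\E_v\psi_j(v)^2\le1$.
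Now $F_i(w)-\bar f_i$ is the average of $\psi_j(v)$ over $j\in[D]$ and the neighbors $v$ of~$w$.
By Jensen's inequality and biregularity, $\E_w(F_i(w)-\bar f_i)^2\le1/D$.
Replacing the factors in~\eqref{e:gadget} one at a time, we obtain
\[
 \E_w\prod_i(1+F_i(w))\le\prod_i(1+\bar f_i)+\frac{p2^p}{\sqrt D}\le e^{\beta'}+1 .
\]
Thus (N) holds with $Z=1+p(e^{\beta'}+1)$.
As $p$ grows, $\log Y/\log Q$ tends to $1$ and $\log Q/\log(Q^2/Z)$ tends to~$1/2$.
Part (ii) follows from Lemma~\ref{l:product}.

\section{Proof of Theorem \ref{t:log}}\label{s:log}

Let $g=\lceil3/\epsilon\rceil$ and $\sigma=1/(32g^5)$.
From an instance of $\mathrm{CSP}_\sigma$ we construct, in time $\nu^{O(\nu)}|\Sigma|^{O(1)}$, a pair $(A,k)$ with $m=2^{(1+1/g)k}$.
Satisfiable instances give $\opt(A,k)=2^k\ge m^{1-\epsilon}$, and the others give $\opt(A,k)\le2^{3k/g}\le m^\epsilon$.
The theorem then follows from the next lemma.

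\begin{lemma}\label{l:csp}
Under either conjecture, $\mathrm{CSP}_\sigma$ cannot be solved in time $\nu^{O(\nu)}|\Sigma|^{O(1)}$.
\end{lemma}

\begin{proof}
Suppose that it can.
Say that an instance has \emph{gap} $\xi$ if it is satisfiable or every assignment violates at least a $\xi$ fraction of its constraints; here we also allow unary constraints.
The usual constraint--variable game turns it into a projection game with gap $\xi/2$.
By Rao's theorem~\cite{Rao}, a number of parallel repetitions that depends only on $\xi$ and $\sigma$ then gives an instance of $\mathrm{CSP}_\sigma$.
So for each fixed $\xi>0$ there is $c\ge1$ such that instances with gap $\xi$ can be decided in time $2^{O(\nu^c)}|\Sigma|^{O(1)}$.
This refutes Conjecture~\ref{c:PIH}.

Next, take a formula of length~$r$.
Dinur's theorem~\cite{Din} turns it, in polynomial time, into an equisatisfiable instance with $r'=r\poly(\log r)$ constraints, constant domain size, and constant gap~$\xi$.
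Let $c$ be the constant for gap $\xi/2$.
As in~\cite{PS}, group the variables into bundles and treat each bundle as one variable.
We use $b=\lceil r^{1/(4c)}\rceil$ bundles of size $O(r'/b)$.
If an ordered pair of bundles carries $y$ constraints, replace them by $\lceil yb^2/r'\rceil$ copies of their conjunction.
There are now at most $2b^2$ constraints.
If the formula is unsatisfiable, every assignment violates at least $\xi b^2$ of them.
So the new instance has gap $\xi/2$, and it can be decided in time $2^{O(\sqrt r+r'/b)}$.
This refutes Conjecture~\ref{c:SH}.
\end{proof}

We compare labels through fingerprints taken from norm graphs.
Lin~\cite{Lin} used related graphs to create gaps for \textsc{Biclique}, and Manurangsi~\cite{Man} transferred biclique gaps to the VC dimension.
Let $\Nm\colon\F_{q^h}\to\F_q$ be the field norm.
We need the following theorem of Koll\'ar, R\'onyai, and Szab\'o~\cite{KRS}: for distinct $\alpha_1,\dots,\alpha_h\in\F_{q^h}$ and any $c_1,\dots,c_h\in\F_q$,
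\begin{equation}\label{e:krs}
 \bigl|\{y\in\F_{q^h}:\Nm(y+\alpha_j)=c_j\text{ for all }j\in[h]\}\bigr|\le h!\,.
\end{equation}

\proofparagraph{Construction.}
Assume that $\nu\ge2$ and that every variable occurs in a constraint.
Let $I$ be the set of the $2\nu$ occurrences of variables in constraints.
For a constraint $C$ and a satisfying assignment $\lambda$ of its two variables, let
\[
 P(C,\lambda)=\{(o,\lambda(x)):x\text{ is a variable of $C$ and }o\in I\text{ is any occurrence of }x\}\subseteq I\times\Sigma .
\]
Put $h=2g\nu$.
Let $a$ be the least positive integer such that $k=ah$ satisfies
\[
 2^k\ge2\nu|\Sigma|\qquad\text{and}\qquad2\nu k\le2^{a/g}.
\]
Then $2^k\le\nu^{O(\nu)}|\Sigma|$ and $(2\nu k)^h\le2^{k/g}$.
Let $q=2^a$.
Identify $\F_{q^h}$ with $\{0,1\}^k$ and regard $I\times\Sigma$ as a subset of it.
Assign a constraint $C_i$ to each $i\in[k]$, using each member of the constraint list exactly $k/\nu$ times.

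The columns of $A$ are the pairs $(i,\lambda)$ where $i\in[k]$ and $\lambda$ satisfies~$C_i$.
The rows are the pairs $(y,v)\in\F_{q^h}\times\F_q^I$, so $m=2^kq^{2\nu}=2^{(1+1/g)k}$.
Row $(y,v)$ \emph{accepts} an element $\alpha\in I\times\Sigma$ with first component $o$ if $\Nm(y+\alpha)=v_o$.
Its entry in column $(i,\lambda)$ is the bit $y_i$ if it accepts all of $P(C_i,\lambda)$, and is $0$ otherwise.
Finally, append an identity matrix.
All of this takes time $\nu^{O(\nu)}|\Sigma|^{O(1)}$.

\proofparagraph{Correctness.}
Let $\phi$ be a satisfying assignment.
For each $i\in[k]$, select the column $(i,\lambda)$ in which $\lambda$ is the restriction of~$\phi$.
Given $y$, put $v_o=\Nm(y+(o,\phi(x)))$ for each occurrence $o$ of each variable~$x$.
On the selected columns, row $(y,v)$ reads~$y$.
Hence $\opt(A,k)=2^k$.

Now suppose that every assignment satisfies at most $\sigma\nu$ constraints.
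Let $K$ be a set of at most $k$ columns outside the identity matrix.
Let $P$ be the union of the sets $P(C_i,\lambda)$ over $(i,\lambda)\in K$, so that $|P|\le2\nu k$.
We classify the rows by the set $S\subseteq P$ of elements that they accept.

\emph{Case 1: $|S|\ge h$.}
Such a row is determined by $v$, an $h$-element subset of $S$, and one of the at most $h!$ values of $y$ permitted by~\eqref{e:krs}.
So there are at most $q^{2\nu}\binom{|P|}hh!\le2^{2k/g}$ such rows.

\emph{Case 2: $|S|<h$.}
There are at most $(2\nu k)^h\le2^{k/g}$ such sets; fix one.
Call a constraint $C$ \emph{active} if $P(C,\lambda)\subseteq S$ for some $\lambda$ satisfying~$C$.
We claim that at most $\nu/g$ constraints are active.
For a variable $x$, let $L_x$ be the set of values $c$ such that $(o,c)\in S$ for all occurrences $o$ of~$x$.
Summed over all occurrences of all variables, the sizes $|L_x|$ total less than $h=2g\nu$.
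Hence at most $\nu/(2g)$ constraints contain a variable with $|L_x|>4g^2$.
Give each variable an independent uniform value from $L_x$, or any value if $L_x=\emptyset$.
Every other active constraint is satisfied with probability at least $1/(16g^4)$.
So there are at most $16g^4\sigma\nu=\nu/(2g)$ of them, which proves the claim.

Given $S$, the restriction of a row to $K$ depends only on the bits $y_i$ for which $C_i$ is active.
There are at most $k/g$ such bits.
Thus Case~2 contributes at most $2^{2k/g}$ distinct rows in total.

Columns of the identity matrix add at most $k\le2^{k/g}$ further rows.
Since $k/g\ge2$, we conclude that $\opt(A,k)\le3\cdot2^{2k/g}\le2^{3k/g}$.
This proves Theorem~\ref{t:log}.

\end{document}
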